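# Model-Free Two-Stage Beamforming without Weak Concavity: An $\widetilde{\mathcal O}(\epsilon^{-3})$ Rate under Active Constraints from Three Quantized Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage beamforming, an Intelligent Reflecting Surface (IRS) is tuned slowly, while the precoders react to each channel state. The model-free method ZoSGA of Hashmi, Pougkakiotis and Kalogerias reaches $\epsilon$-stationarity of the Moreau envelope after $\mathcal O(\epsilon^{-4})$ channel states, provided that the optimal second-stage utility is weakly concave. This hypothesis can fail even for the two-user sumrate. We remove it and lower the exponent at the same time. For $S$ box-constrained IRS parameters, we obtain Moreau stationarity, with an envelope parameter independent of $\epsilon$, from $\widetilde{\mathcal O}(S^{5/2}\epsilon^{-3})$ states. Each state is probed at most three times, as in ZoSGA. All probes are feasible and lie on a grid of nearly the coarsest possible resolution. The exponent 3 extends to all polytopes and to regularly constrained nonconvex sets. Some condition on the constraints is necessary: on a circular cone, the oracle complexity is $\epsilon^{-\Omega(S)}$.

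## I. Introduction

An IRS reshapes a wireless channel through many passive reflecting elements. Since it neither sends nor receives pilots, its individual links are hard to estimate. What can be measured is the effective channel between the access point and the users. This motivates model-free designs, which learn a long-term IRS configuration from effective channels and leave short-term adaptation to the precoders.

Two features make the resulting two-stage program difficult. The optimal precoder may switch abruptly, for instance between users, which creates kinks in the utility. In addition, amplitudes and capacitances have limited ranges, and good configurations often lie on the boundary. This paper treats both features together.

***Prior Art on Model-Free Optimization:*** ZoSGA [1] uses three channel probes per state. Its convergence theorem [1, Theorem 7] excludes the kinks above by assuming that every sample utility is weakly concave (condition (A4) there). Its variance constant has order $S^2$, so it certifies Moreau stationarity after $\mathcal O(S^2\epsilon^{-4})$ states. The figure $\mathcal O(\sqrt S\epsilon^{-4})$ quoted in [1] does not follow from the displayed bound, and we compare with the former. The inexact extension [2] keeps both (A4) and this rate. The method of [3] needs no weak concavity, but its guarantee concerns a smoothed surrogate.

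For smooth objectives, generic zeroth-order methods need $\mathcal O(S\epsilon^{-4})$ evaluations [4]. Variance reduction gives $\mathcal O(S\epsilon^{-3})$, with mean-square smooth samples and more probes per sample [5]. For unconstrained Lipschitz objectives, $(\delta,\epsilon)$-Goldstein stationarity costs $\Theta(S\delta^{-1}\epsilon^{-3})$ [6], [7], which is again quartic at $\delta=\epsilon$. Stochastic difference-of-convex methods find nearly critical points at rate $\epsilon^{-4}$ [8]. These last two criteria accept the bottom of a convex kink, from which the utility increases at first order.

Stronger criteria have been studied with exact objective values. Beck and Hallak [9] obtain directional stationarity from positive spanning sets, and Greenstein and Hallak [10] give finite-time bounds of this kind. Yuan [11] derives a quadratic growth bound at coordinate-wise stationary points, under a local bounded-nonconvexity assumption. Our use of coordinate slopes to control all nearby directions comes from this line of work.

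***Contributions:*** We propose *Multiscale Zeroth-order Coordinate Ascent* (MZoCA). On a box, and without (A4), it returns $\theta$ whose expected utility $f$ satisfies
$$f(\theta')\le f(\theta)+\epsilon\|\theta'-\theta\|+\tfrac\lambda2\|\theta'-\theta\|^2\quad\text{for all feasible }\theta',\tag{1}$$
where $\lambda=\mathcal O(S^2\log^2 2S)$ does not depend on $\epsilon$. This implies Moreau stationarity. When (A4) holds, it also implies the conclusion of [1] with the original envelope parameter. The method uses $\widetilde{\mathcal O}(S^{5/2}\epsilon^{-3})$ states. A simpler variant covers coarse accuracies, so that, up to logarithms, the order in $(S,\epsilon)$ is never worse than $S^2\epsilon^{-4}$. Both work with sufficiently finely quantized surfaces, whereas [1] leaves discrete IRS states open. We then extend the result to other feasible sets, and prove that it cannot extend to all convex ones.

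The estimator telescopes over scales, following multilevel Monte Carlo [12] and nested variance reduction [5], [13]. The new ingredient is the control of its variance at the boundary. We place reference points between the iterate and the nearby faces, so that every correction is a feasible three-point second difference. A small second difference is cheap to estimate. A large one either yields a random move that increases the expected utility, or already determines the sign of the slope being estimated.

*Notation:* Norms are Euclidean unless indicated, and $e_i$ is the $i$-th coordinate vector. Vector inequalities and $(\cdot)_+$ act coordinatewise. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex, and $\rho$-weakly concave if $-h$ is $\rho$-weakly convex. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors, including those in the failure probability.

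## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

Let $\theta\in\Theta\subset\mathbb R^S$ collect the IRS parameters, let $\omega$ be the hidden channel state, and let $H(\theta,\omega)\in\mathbb C^{M_U}$ be the effective channel. As in [1], the problem is
$$\max_{\theta\in\Theta}\ f(\theta)\triangleq\mathbb E\{v(\theta,\omega)\},\qquad v(\theta,\omega)\triangleq\max_{W\in\mathcal W}F(W,H(\theta,\omega)).\tag{2SP}$$
A *probe* measures $H(\theta,\omega)$ and solves the second-stage problem, which gives $v(\theta,\omega)$. A state can be probed at most three times and is never revisited. The number of states corresponds to the number of ZoSGA iterations.

### B. Assumptions

We keep the labels of [1] and omit (A4).

**Assumption 1.**

- **(A1)** $F$ is twice continuously differentiable in the real sense.
- **(A2)** $\Theta$ and $\mathcal W$ are compact.
- **(A3)** $H$ is measurable. For almost every $\omega$, $H(\cdot,\omega)$ is twice continuously differentiable near $\Theta$. On $\Theta$ it is bounded by $B_H$, and its Jacobian is bounded by $L_{H,0}$ and is $L_{H,1}$-Lipschitz.
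- **(A5)** Independent copies of $\omega$ are available, as is an oracle for the second-stage problem.

Until Section III-C, $\Theta=[0,1]^S$. After a choice of units, this describes the amplitude, phase and capacitance ranges used in [1].

### C. Technical Results

Let $C_1$ and $C_2$ bound the gradient and Hessian of $F(W,\cdot)$ on the ball of radius $B_H$, uniformly over $\mathcal W$. Set
$$G=C_1L_{H,0},\qquad \rho=\max\{G,\ C_1L_{H,1}+C_2L_{H,0}^2\},\qquad m=\min\{S,2M_U\}.$$

**Lemma 1.** *Let $h=f$, or $h=v(\cdot,\omega)$ for almost any $\omega$. Then $h$ is $G$-Lipschitz, and every random $X\in\Theta$ with mean $x$ satisfies*
$$\mathbb E\{h(X)\}\ge h(x)-\tfrac\rho2\,\mathbb E\{\|X-x\|^2\}.\tag{2}$$

*Proof.* By the chain rule, the gradient of $F(W,H(\cdot,\omega))$ is bounded by $G$ and is $\rho$-Lipschitz. Lipschitz continuity and $\rho$-weak convexity are preserved by maxima and expectations. Inequality (2) is Jensen's inequality for $h+\frac\rho2\|\cdot\|^2$. ∎

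We call $\theta$ *$(\epsilon,\lambda)$-maximal* if (1) holds. Define the Moreau residual
$$R_{\bar\rho}(\theta)=\max\Big\{\bar\rho\|\hat\theta-\theta\|:\ \hat\theta\in\arg\max_{\theta'\in\Theta}\big[f(\theta')-\tfrac{\bar\rho}2\|\theta'-\theta\|^2\big]\Big\}.$$
If $f$ is $\widetilde\rho$-weakly concave and $\bar\rho>\widetilde\rho$, this is the norm of the Moreau envelope gradient [14], the quantity bounded in [1].

**Lemma 2.** *Let $\theta$ be $(\epsilon,\lambda)$-maximal. Then $R_{\bar\rho}(\theta)\le4\epsilon$ for all $\bar\rho\ge2\lambda$. If $\Theta$ is convex and $f$ is $\widetilde\rho$-weakly concave, the same holds for all $\bar\rho\ge2\widetilde\rho$.*

*Proof.* With $r=\|\hat\theta-\theta\|$, we have $\bar\rho r^2/2\le f(\hat\theta)-f(\theta)\le\epsilon r+\lambda r^2/2$. This gives the first claim. Under weak concavity, for $\theta+d\in\Theta$ and $s\in(0,1]$,
$$f(\theta+d)-f(\theta)-\tfrac{\widetilde\rho}2\|d\|^2\le\frac{f(\theta+sd)-f(\theta)}s\le\epsilon\|d\|+\tfrac{s\lambda}2\|d\|^2.$$
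Letting $s\to0$ shows that $\theta$ is $(\epsilon,\widetilde\rho)$-maximal. ∎

### D. Zeroth-order Slope Approximation

Define secant slopes and second differences by
$$q_i(x,t)=\frac{f(x+te_i)-f(x)}t,\qquad \delta(y,x)=f(y)-2f(x)+f(2x-y).$$
Expanding the terms gives
$$q_i(x,t/2)=q_i(y,t)+A-B_i,\qquad A=\frac{\delta(y,x)}t,\quad B_i=\frac{\delta(y+te_i,\,x+te_i/2)}t.\tag{3}$$
For $\tau\le t/2$, define $D_i$ by
$$q_i(x,\tau)=q_i(x,t/2)-D_i.\tag{4}$$
Each of $A$, $B_i$, $D_i$ involves three collinear points. Replacing $f$ by $v(\cdot,\omega)$ therefore gives an unbiased sample from one state. If the points are feasible and $\|x-y\|\le t/2$, Lemma 1 shows that each such sample $X$ satisfies
$$|X|\le2G,\qquad X\ge-\rho t.\tag{5}$$
The one-sided bound takes the place of smoothness in the variance estimates.

**Lemma 3.** *Let $|X|\le2G$, $X\ge-\Lambda$ and $0<a\le\Lambda$. Let $\bar X$ be the mean of $n=\lceil32G\Lambda a^{-2}\log(2/\beta')\rceil$ independent copies of $X$. With probability at least $1-\beta'$,*
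$$\big|\min\{\bar X,\Lambda\}-\min\{\mathbb EX,\Lambda\}\big|\le a.$$

*Proof.* Let $\mu=\mathbb EX$. The variable lies in an interval of length $4G$ whose left end is at least $-\Lambda$. Hence $\operatorname{Var}X\le4G(\mu+\Lambda)$. The claim holds whenever $|\bar X-\mu|\le s\triangleq\max\{a,\mu-\Lambda\}$. By Bernstein's inequality, this fails with probability at most
$$2\exp\Big(-\frac{ns^2}{8G(\mu+\Lambda+s)}\Big)\le2\exp\Big(-\frac{ns^2}{16G(\Lambda+s)}\Big)\le2\exp\Big(-\frac{na^2}{32G\Lambda}\Big).\qquad∎$$

We call $\min\{\bar X,\Lambda\}$ a *capped mean* with cap $\Lambda$ and tolerance $a$. Its *target* is $\min\{\mathbb EX,\Lambda\}$.

## III. Algorithm and Convergence Analysis

### A. A Multiscale Zeroth-order Coordinate Ascent

Fix $0<\epsilon\le G$. Let $\kappa$ be the power of two in $[\sqrt S,2\sqrt S)$. Let $L\ge8$ be the smallest power of two with $(L/8)!\ge S^2$, so that $L=\mathcal O(\log2S)$. Let $\tau$ be the largest power of two not exceeding $\epsilon/(16\kappa L\rho)$, and put
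$$\alpha=\rho\tau,\qquad r_k=2^kL\tau,\qquad t_k=4\kappa r_k,\qquad\lambda=2^{12}\rho\kappa^4L^2.\tag{6}$$
Define $K\ge0$ by $t_K=1/4$, and set $a=\alpha/(2K+4)$. Note that $10\kappa\alpha\le\rho t_0\le\epsilon$.

The iterate $\theta$ lies on the grid $\Theta\cap\tau\mathbb Z^S$. For $e\in\{\pm e_1,\dots,\pm e_S\}$, let $s_e=[f(\theta+\tau e)-f(\theta)]/\tau$, with $s_e=0$ if the step is infeasible. Let $s$ be the vector of these $2S$ slopes.

Each *level* $k\in\{0,\dots,K\}$ stores an anchor $y_k$, estimates $\hat q_i(y_k,t_k)$ for all $i$, and an *age*. To *transfer from level $j$ to $x$* is to compute $\hat q_i(x,t_j/2)$ by (3), with $y=y_j$ and $t=t_j$. Here we use the stored $\hat q_i(y_j,t_j)$, and capped means of $A$ and $B_i$ with cap $16\rho t_j$ and tolerance $a$. Every capped mean uses fresh states.

There are three subroutines. They may trigger an *escape*, which is a random move of $\theta$.

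**Gap$(j,x)$.** Estimate $\delta(y_j,x)/t_j$ with cap $16\rho t_j$ and tolerance $\rho t_j$. If the result exceeds $2\rho t_j$, make a level-$j$ escape to $2\theta-x$, $y_j$ or $2x-y_j$, with respective probabilities $\frac12,\frac14,\frac14$.

**Build$(k)$.**

1. If $k=K$, reflect coordinates ($\theta_i\mapsto1-\theta_i$) so that $\theta\in[0,\frac12]^S$.
2. Set $\theta^{(k)}=\theta$ and $y_k=(\theta-r_k\mathbf 1)_+$. Reset the age of level $k$ to zero.
3. Run Gap$(j,y_k)$ for all $j>k$.
4. Compute all $\hat q_i(y_k,t_k)$ by transfer from level $k+1$. If $k=K$, instead use capped means of sample slopes, with cap $4\rho$ and tolerance $a$.
5. If some $\hat q_i(y_k,t_k)>2\rho t_k$, make a level-$k$ escape to $y_k+t_ke_i$ or $2\theta-y_k$, with equal probabilities.

**Slope$(e)$.** Return $\hat s_e=0$ if the step is infeasible. Otherwise, let $x=\theta$ if $e=e_i$, and $x=\theta-\tau e_i$ if $e=-e_i$. Run Gap$(0,x)$ and transfer from level $0$ to $x$. Compute $\hat q_i(x,\tau)$ by (4), estimating $D_i$ with cap $16\rho t_0$ and tolerance $a$. Return $\hat s_e=\pm\hat q_i(x,\tau)$, with the sign of $e$.

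> **Algorithm MZoCA.** Start at a grid point $\theta_0$, with all ages infinite. In each round, draw $e$ uniformly from the $2S$ directions and perform the steps below. An escape interrupts the round and goes directly to Step 3.
>
> 1. If some level $k$ has age at least $t_k/16$, take the largest such $k$ and run Build$(k),\dots,$ Build$(0)$.
> 2. With probability $1/(2S)$, *scan*: run Gap$(j,\theta)$ for all $j$ and Slope for all directions, and return $\theta$ if $\|\hat s_+\|\le7\kappa\alpha$. With the remaining probability, run Slope$(e)$, and step to $\theta+\tau e$ if $\hat s_e\ge2\alpha$.
> 3. Increase every age by $\sigma\triangleq t_0/(16S)$. Add a further $t_j$ after a level-$j$ escape, and a further $t_0$ if the round is *crowded*.

Here the rounds are grouped into consecutive blocks of $S$. A round is crowded if its coordinate has already been drawn $L/8$ times in its block.

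### B. Convergence Analysis

We first check that the anchors stay below the iterate, which keeps the reflected points feasible.

**Lemma 4.** *Whenever level $k$ is used,*
$$y_k\le(\theta-\tfrac{r_k}2\mathbf 1)_+,\qquad\|\theta-y_k\|\le t_k/2,$$
*and $y_k\le y_j$ for each lower level $j$ in use. All iterates and probes are feasible grid points, and (5) applies to all samples of $A$, $B_i$, $D_i$.*

*Proof.* If a level-$j$ escape interrupts Step 1, the next round restarts the builds at level $j$ or higher. So a level $k$ in use has age below $t_k/16$, and was built after the latest builds of all higher levels.

We argue by induction on time. By the claimed inequalities, every earlier call Gap$(j,x)$ had $y_j\le x\le\theta$. Hence each earlier level-$j$ escape had length at most $2t_j$, and landed at a point that is at least $y_j\ge\theta^{(j)}-r_j\mathbf 1$.

Fewer than $2^kS$ rounds have been completed since level $k$ was built, and they meet at most $2^{k+1}$ blocks. Their uncrowded steps therefore move each coordinate by at most $r_k/4$ in total. This contributes at most $t_k/16$ to $\|\theta-\theta^{(k)}\|$.

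Assign level $0$ to crowded steps. By the age bound, the levels $j$ of the escapes and crowded steps satisfy $\sum t_j<t_k/16$. Each such move has length at most $2t_j$. It lowers the coordinatewise minimum of the iterates since the build of level $k$ by at most $r_j$; for an escape, this holds because $\theta^{(j)}$ is one of those iterates. Thus every iterate $\theta$ since that build satisfies
$$\|\theta-\theta^{(k)}\|\le t_k/4,\qquad\theta\ge\theta^{(k)}-\tfrac{r_k}2\mathbf 1.$$
Since $\|\theta^{(k)}-y_k\|\le t_k/4$, the two displayed claims follow. Taking $\theta=\theta^{(j)}$ and using $r_j\le r_k/2$ gives $y_k\le y_j$.

All probes and landing points are nonnegative grid points within $7t_K/4<1/2$ of $\theta^{(K)}\in[0,\frac12]^S$, so they are feasible. Finally, $y_j\le x\le\theta$ gives $\|x-y_j\|\le t_j/2$. ∎

In Lemmas 5–7 we assume that every capped mean is within its tolerance of its target.

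**Lemma 5.** *Each estimate $\hat q$ computed by Build or Slope, and its true value $q$, satisfy*
$$|\hat q-q|\le\alpha\qquad\text{or}\qquad\max\{\hat q,q\}\le-3\rho t_0.\tag{7}$$
*Moreover:*

1. *Gap$(j,x)$ escapes only if $\delta(y_j,x)\ge\rho t_j^2$. If it does not escape, then $\delta(y_j,x)\le3\rho t_j^2$.*
2. *The last step of Build$(k)$ escapes along $e_i$ only if $q_i(y_k,t_k)\ge\rho t_k$. If it does not escape, then $q_i(y_k,t_k)\le3\rho t_k$ for all $i$.*
3. *$s_e\ge3\alpha$ implies $\hat s_e\ge2\alpha$, which implies $s_e\ge\alpha$.*
4. *In a completed scan, $\|s_+\|\le5\kappa\alpha$ implies $\|\hat s_+\|\le7\kappa\alpha$, which implies $\|s_+\|\le9\kappa\alpha$.*

*Proof.* Item 1 follows from the tolerance. We prove (7) and item 2 together, from the top level down.

The estimate $\hat q$ is a signed sum of at most $2K+4$ capped means. Let $\tilde q$ be the same sum of their targets, so that $|\hat q-\tilde q|\le\alpha$. The cap is inactive for the top slope, and by item 1 for every term $A$. The other terms are subtracted. Hence $q\le\tilde q$, with equality if no cap is active.

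Otherwise, let the first active cap belong to the transfer from level $j$, taking $j=0$ if it belongs to $D_i$. The partial sum before this transfer equals $q_i(y_j,t_j)\le3\rho t_j$. By item 1 and (5), the transfer from a level $l\le j$ adds at most $4\rho t_l$, and $D_i$ adds at most $\rho t_0$. The active cap subtracts $16\rho t_j$. Therefore
$$\tilde q\le(3+8+1-16)\rho t_j\le-4\rho t_0.$$
Since $\alpha\le\rho t_0$, both (7) and item 2 follow.

In the second case of (7), $s_e$ and $\hat s_e$ are either both negative or both at least $3\rho t_0>9\kappa\alpha$. This gives item 3. The latter possibility is excluded under either hypothesis of item 4. Then $\|\hat s_+-s_+\|\le\sqrt{2S}\,\alpha\le2\kappa\alpha$. ∎

**Lemma 6.** *A level-$j$ escape increases $f$ by at least $\rho t_j^2/8$ in expectation over its landing point.*

*Proof.* For $y_j\le x\le\theta$, Lemmas 1 and 4 give $\delta(x,\theta)\ge-\rho t_j^2/4$. An escape from Gap has expected gain
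$$\tfrac12\delta(x,\theta)+\tfrac14\delta(y_j,x)\ge\rho t_j^2/8.$$
An escape from the last step of Build has expected gain
$$\tfrac12\delta(y_j,\theta)+\tfrac12t_jq_i(y_j,t_j)\ge3\rho t_j^2/8.\qquad∎$$

Next we show that these finitely many tests control the whole box, including moves that take many coordinates to a face at once.

**Lemma 7.** *(a) If $\theta$ is a grid point with $\|s_+\|\le9\kappa\alpha$, then $f(\theta+d)\le f(\theta)+\epsilon\|d\|$ whenever $\theta+d\in\Theta$ and $\|d\|_1\le\tau$.*

*(b) Any point returned by MZoCA is $(\epsilon,\lambda)$-maximal.*

*Proof.* (a) Let $X=\theta+\tau\operatorname{sign}(d_i)e_i$ with probability $|d_i|/\tau$, and $X=\theta$ otherwise. Then $X$ is feasible and has mean $\theta+d$. By (2),
$$f(\theta+d)-f(\theta)\le9\kappa\alpha\|d\|+\tfrac\alpha2\|d\|_1\le10\kappa\alpha\|d\|\le\epsilon\|d\|.$$

(b) At termination $\|s_+\|\le9\kappa\alpha$, and all current builds were completed. Also, Gap$(j,x)$ was passed for every $j$ and every $x\in\{\theta,y_0,\dots,y_{j-1}\}$.

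*Upward moves.* For such $j$ and $x$, (3), (5) and Lemma 5 give $q_i(x,t_j/2)\le7\rho t_j$. If $w\ge0$ and $\|w\|_1\le t_j/2$, then $x+w$ is a convex combination of $x$ and the points $x+t_je_i/2$. So (2) gives
$$f(x+w)\le f(x)+(7+\tfrac14)\rho t_j\|w\|_1\le f(x)+4\rho t_j^2.\tag{8}$$

*Moves to an anchor.* Let $u=\theta-y_k\ge0$. Give $\theta+u$ weight $1$, and give $\theta-\tau e_i$ weight $u_i/\tau$. The points of positive weight are feasible, and their weighted mean is $\theta$. By (2),
$$f(\theta+u)-f(\theta)\ge-10\kappa\alpha\|u\|-\tfrac\rho2\|u\|^2\ge-\rho t_k^2.$$
Since $\delta(y_k,\theta)\le3\rho t_k^2$, it follows that
$$f(y_k)\le f(\theta)+4\rho t_k^2.\tag{9}$$

*General moves.* Let $\theta+d\in\Theta$. By (a), we may assume $\|d\|_1>\tau$. Put $\ell=4\kappa^2L\|d\|$. If $\ell>1/8$, then $f(\theta+d)-f(\theta)\le G\|d\|\le\frac\lambda2\|d\|^2$. So assume $\ell\le1/8$.

Let $k\ge0$ be minimal with $r_k\ge2\|d\|_\infty$. Then
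$$r_k\le L\max\{\tau,\|d\|_\infty\}\le L\kappa\|d\|,$$
so $t_k\le\ell$. Let $j$ be minimal with $t_j\ge2\ell$. Then $k<j\le K$ and $t_j<4\ell$. Set
$$u=\theta-y_k,\qquad p=\min\{1,\|d\|_\infty/\tau\},\qquad w=d+pu.$$
If $d_i<0$, Lemma 4 gives $u_i\ge\min\{\theta_i,r_k/2\}\ge\max\{\tau,|d_i|\}$. Hence $w\ge0$. Also $pr_k\le L\|d\|$, so
$$\|w\|_1\le\kappa(\|d\|+pt_k/2)\le\ell\le t_j/2.$$
Finally, $\theta+d=(1-p)(\theta+w)+p(y_k+w)$. Combining (2), (8) and (9),
$$f(\theta+d)-f(\theta)\le4\rho t_j^2+5\rho t_k^2\le69\rho\ell^2\le\tfrac\lambda2\|d\|^2.\qquad∎$$

We can now state the main result.

**Theorem 8.** *Let Assumption 1 hold with $\Theta=[0,1]^S$. Let $0<\epsilon\le G$, $\beta\in(0,1)$ and $\Delta\ge\max\{\epsilon,\ \max_\Theta f-f(\theta_0)\}$. Let $\lambda=\mathcal O(\rho S^2\log^22S)$ be as in (6).*

*(i) With probability at least $1-\beta$, MZoCA with restarts returns an $(\epsilon,\lambda)$-maximal grid point. It uses at most*
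$$T=\widetilde{\mathcal O}\big(S^{5/2}G\rho\Delta\,\epsilon^{-3}\big)$$
*channel states, each probed at no more than three feasible grid points.*

*(ii) If $\epsilon\ge G/S$, a variant with two probes per state gives the same guarantee with*
$$T=\widetilde{\mathcal O}\big(S^2G\rho\Delta\,\epsilon^{-3}+mSG^2\rho\Delta\,\epsilon^{-4}\big).$$

*Proof.* Part (ii) is proved in Appendix A. For (i), first consider an *ideal run*, in which any capped mean that misses its tolerance is replaced by its target. Lemmas 5–7 then always apply.

*Progress per round.* Let $\gamma=\kappa\alpha\tau$ and $g=\alpha/L$, so that $g\sigma=\gamma/(4S)$. For one round, let $Y$ be the increase in $f$, plus $\gamma$ if the algorithm returns, minus $gt_j$ if it makes a level-$j$ escape. Average $Y$ over the landing point of any escape. Then $Y\ge0$ always, and $Y=\tau s_e$ for a coordinate step. Also $Y\ge\gamma$ for a return or an escape, because
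$$\rho t_j^2/8-gt_j\ge\rho t_0^2/16\ge\gamma.$$

We claim that $\mathbb E\{Y\mid\text{past}\}\ge g\sigma$. This is clear if Step 1 escapes. Otherwise there are two cases.

- If $\|s_+\|\le5\kappa\alpha$, a scan either escapes or returns. It occurs with probability $1/(2S)$, which suffices.
- If $\|s_+\|>5\kappa\alpha$, then
$$\sum_{e:\,s_e\ge3\alpha}s_e^2>25\kappa^2\alpha^2-18S\alpha^2\ge7\kappa^2\alpha^2.\tag{10}$$
Each direction in this sum is tried with probability at least $1/(4S)$, and then causes a step or an escape. The conditional mean of $Y$ is thus at least
$$\frac{\tau}{4S}\sum_{e:\,s_e\ge3\alpha}\min\{s_e,\kappa\alpha\}\ge\frac\gamma{4S}.$$

Let $N$ be the number of rounds, and let $Z_1=\sigma N+\sum_{\text{escapes}}t_j$. Summing over finitely many rounds and applying monotone convergence gives
$$g\,\mathbb EZ_1\le\Delta+\gamma\le2\Delta.\tag{11}$$

*Total aging.* A block contains a crowded round with probability at most $S/(L/8)!\le1/S$, independently of whether the block is reached. The expected number of crowded rounds is therefore at most $1+\mathbb EN/S$. The sum $Z$ of all age increments satisfies
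$$\mathbb EZ\le t_0+17\,\mathbb EZ_1=\mathcal O(L\Delta/\alpha).\tag{12}$$
Apart from the first round, Step 1 starts at level $j$ at most $16Z/t_j$ times. Hence level $k$ is built at most $1+32Z/t_k$ times.

*Number of states.* By Lemma 3, Build$(k)$ uses $\widetilde{\mathcal O}(SG\rho t_k/\alpha^2)$ states. A call to Slope or Gap uses $\widetilde{\mathcal O}(G\rho t_0/\alpha^2)$ states, and so does Step 2 in expectation. The expected total is at most
$$\bar T=\widetilde{\mathcal O}\Big(\sum_{k=0}^K\Big(1+\frac{\mathbb EZ}{t_k}\Big)\frac{SG\rho t_k}{\alpha^2}+\frac{\mathbb EZ}{\sigma}\,\frac{G\rho t_0}{\alpha^2}\Big)=\widetilde{\mathcal O}\Big(\frac{SG\rho\Delta}{\alpha^3}\Big).$$
Since $\alpha>\epsilon/(32\kappa L)$, this has the stated order.

*Restarts.* Stop a run before it exceeds $2\bar T$ states, and restart from $\theta_0$. Allow $\lceil\log_2(2/\beta)\rceil$ runs, and output $\theta_0$ if none returns. By Markov's inequality, some ideal run returns with probability at least $1-\beta/2$. Lemma 7 applies to its output.

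At most $T$ capped means are computed, where $T$ is the total budget. The actual and ideal executions therefore differ with probability at most $T\beta'$. As $T$ depends only logarithmically on $\beta'$, requiring $T\beta'\le\beta/2$ costs only logarithmic factors. ∎

**Remark 1 (Comparison with [1]).** Lipschitz continuity gives $R_{\bar\rho}\le2G$ everywhere. With $\beta=\epsilon^2/(2G^2)$, Lemma 2 therefore yields
$$\mathbb E\{R_{\bar\rho}(\theta)^2\}\le18\epsilon^2.$$
This holds for all $\bar\rho\ge2\lambda$ without weak concavity, and for all $\bar\rho\ge2\widetilde\rho$ with it. Up to logarithms, bound (i) is at most $S^2G^2\rho\Delta\epsilon^{-4}$ when $\epsilon\le G/\sqrt S$, and bound (ii) is at most this quantity for larger $\epsilon$.

**Remark 2 (Quantization).** The grid spacing is optimal up to a factor $\mathcal O(\log2S)$. Take $f(\theta)=-\rho(1+\|\theta-\theta^\circ\|^2)^{1/2}$, where $\theta^\circ$ is the center of a cell of a grid with spacing $\tau'$. Every grid point is at distance at least $\tau'\sqrt S/2$ from $\theta^\circ$. For $\epsilon\le\rho/2$, the slope toward $\theta^\circ$ then violates (1), for every $\lambda$, unless $\tau'=\mathcal O(\epsilon/(\rho\sqrt S))$.

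**Remark 3 (Inexact probes).** Suppose each value of $v$ has an arbitrary error of size at most $\zeta$, from channel estimation or from the solver. Each capped mean then changes by at most $4\zeta/\tau$. After halving the tolerances, part (i) remains valid for $\zeta\le a\tau/8$. This threshold is $\epsilon^2/(\rho S)$ up to logarithmic factors.

### C. Other Feasible Sets

In the next two statements, hidden constants may depend on $\Theta$ and on the problem constants. The three proofs are in Appendices B–D.

**Corollary 9.** *Let Assumption 1 hold. Suppose that $\Theta$ is a polytope, or is defined by finitely many $C^2$ inequalities whose active gradients are linearly independent at every feasible point. Convexity is not required. Then there is a $\lambda$, independent of $\epsilon$, for which an $(\epsilon,\lambda)$-maximal point can be found with probability $1-\beta$ from $\widetilde{\mathcal O}(\epsilon^{-3})$ states, using three feasible probes per state.*

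This fails for general convex sets, however large the envelope parameter is. The lower bound concerns methods that learn about $F$ only through second-stage queries, as ZoSGA and MZoCA do. A query at any channel $z$ reveals a maximizer $W^*$ and the whole function $F(W^*,\cdot)$.

**Theorem 10.** *Let $S\ge3$, $\bar\rho\ge1$, $0<\epsilon\le2^{-10}$ and*
$$\Theta=\{(x,h)\in\mathbb R^{S-1}\times\mathbb R:\ \|x\|\le h\le1\}.$$
*There is a family of deterministic instances satisfying Assumption 1, with $G=\rho=2$, such that the following holds. A randomized method that makes at most $Q$ queries, and attains $R_{\bar\rho}\le\epsilon$ with probability at least $1/2$ on each instance, must have*
$$Q+1\ge(2^{10}\epsilon)^{-(S-2)/4}.$$

With weak concavity, the exponent 3 holds on every convex set, and hence for every instance covered by [1, Theorem 7].

**Proposition 11.** *Let Assumption 1 hold, let $\Theta$ be convex, and let $f$ be $\widetilde\rho$-weakly concave. A point with $R_{2\widetilde\rho}\le8\epsilon$ can be found with probability $1-\beta$ from $\widetilde{\mathcal O}(\epsilon^{-3})$ states, using three feasible probes per state.*

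## IV. Case Study: Sumrate Maximization

The weighted sumrate under a total power budget satisfies (A1) and (A2). The cascaded IRS channel model satisfies (A3) when its links are bounded. Theorem 8 therefore applies with no condition on the uniqueness or regularity of optimal precoders.

*Assumption Compatibility:* Condition (A4), in contrast, can fail with one antenna and two equally weighted users. Let the noise power be one, let the powers satisfy $p=p_1+p_2\le P$, and put $c=\max\{|h_1|^2,|h_2|^2\}$. Each user's rate increases with its channel gain, so the sumrate is at most
$$\log_2\frac{(1+cp)^2}{(1+cp_1)(1+cp_2)}\le\log_2(1+cP).$$
Serving only the stronger user attains this bound. For one IRS element with phase $\vartheta$, and $h_{1,2}=1\pm e^{\mathrm i\vartheta}$, we obtain
$$v(\vartheta)=\log_2\big(1+2P(1+|\cos\vartheta|)\big).$$
This function has a convex kink at $\pi/2$, so it is not weakly concave. The gains cross transversally, so the kink survives small perturbations of the links. Thus (A4) fails whenever such channels have positive probability. The kink is Clarke stationary although it is the worst configuration. Condition (1) rejects it for small $\epsilon$.

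*Per-State Complexity:* MZoCA needs up to three channel estimates per state, as ZoSGA does. It solves up to three second-stage problems rather than one, and uses no derivatives of $F$ outside the solver.

## V. Conclusions

On boxes, polytopes and regularly constrained sets, weak concavity is not needed for Moreau stationarity in model-free two-stage beamforming. Three probes per state suffice for the rate $\widetilde{\mathcal O}(\epsilon^{-3})$. On general convex sets, no oracle bound with a dimension-free exponent is possible without further assumptions. Our results are theoretical, and we do not claim that the powers of $S$ in $T$ or $\lambda$ are optimal.

## Appendices

### A. Proof of Theorem 8(ii)

Let $X_e=[v(\theta+\tau e,\omega)-v(\theta,\omega)]/\tau$, or zero for an infeasible step, and let $\nu_e=\mathbb EX_e^2$. For $e=\pm e_i$,
$$|X_e|\le\min\{G,\ C_1\|\partial_iH(\theta,\omega)\|+\alpha/2\}.$$
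The Jacobian has rank at most $m$, so $\sum_e\nu_e\le4mG^2+S\alpha^2\le5mG^2$.

To estimate $s_e$ within $b\le G$, first take $\lceil8(G/b)\log(1/\beta')\rceil$ samples. Let $\hat\nu$ be $Gb$ plus twice their mean square. By the multiplicative Chernoff bound, $\hat\nu\ge\nu_e$ with probability at least $1-\beta'$. Then average $\lceil4\hat\nu b^{-2}\log(2/\beta')\rceil$ fresh samples. By Bernstein's inequality, the total failure probability is at most $2\beta'$. The expected cost is $\widetilde{\mathcal O}(\nu_e/b^2+G/b)$.

The variant uses no anchors. Each round does one of the following.

- With probability $1/(2S^2)$, estimate all slopes within $\alpha$, and return if $\|\hat s_+\|\le7\kappa\alpha$.
- Otherwise, draw $e$ uniformly, and draw $j\in\{0,\dots,\log_2\kappa\}$ with probability $p_j\propto4^j$. Estimate $s_e$ within $b=2^j\alpha$, and step if $\hat s_e\ge2b$.

This allocation of accuracies is Levin's work investment strategy; see [15]. Note that $\frac34\le p_j\kappa^2/4^j\le1$.

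In an ideal run, each step gains at least $\alpha\tau$. If $\|s_+\|>5\kappa\alpha$, then by (10) a step occurs with probability at least
$$\frac1{4S}\sum_{e:\,s_e\ge3\alpha}\frac34\min\Big\{1,\frac{s_e^2}{36\kappa^2\alpha^2}\Big\}\ge\frac1{28S}.$$
Otherwise, the run returns with probability $1/(2S^2)$. The expected number of rounds is therefore at most
$$28S\Delta/(\alpha\tau)+2S^2=\widetilde{\mathcal O}(S^2\rho\Delta/\epsilon^2).$$
Averaging over scans, $e$ and $j$, a round costs $\widetilde{\mathcal O}(mG^2/(S\epsilon^2)+G/\epsilon)$ states. The product is the claimed bound, and restarts are handled as in part (i).

At termination $\|s_+\|\le9\kappa\alpha$, so Lemma 7(a) covers $\|d\|_1\le\tau$. For $\|d\|_1>\tau$, the condition $\epsilon\ge G/S$ gives
$$f(\theta+d)-f(\theta)\le G\|d\|\le(G\kappa/\tau)\|d\|^2\le32\rho\kappa^4L\|d\|^2\le\tfrac\lambda2\|d\|^2.\qquad∎$$

### B. Proof of Corollary 9

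Suppose first that the active gradients are independent. By the inverse function theorem, near each feasible point the active constraint slacks can be completed to coordinates in which $\Theta$ is the nonnegative orthant. Rescaling and compactness give finitely many $C^2$ bi-Lipschitz charts
$$\Psi:\{x\ge0:\ \|x-\bar x\|\le3\}\to\Theta$$
with two properties. The images of the parts $\|x-\bar x\|<1$ cover $\Theta$. For some $r>0$, each chart's image contains all feasible points within $r$ of the image of its part $\|x-\bar x\|\le2$. Lemma 1 holds in all charts with common constants $G$ and $\rho$.

Run MZoCA in these coordinates. Replace the reflection in Build$(K)$ by a change to a chart with $\|x-\bar x\|<1$, followed by unbiased rounding of each coordinate to an adjacent multiple of $\tau$. Probes stay within $1/2$ of the rounded point, so Lemmas 4–7 hold in the current chart.

By (2), each rounding loses at most $\rho S\tau^2/8$ in expectation. There are at most $1+64Z$ roundings, so (11) becomes
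$$g\,\mathbb EZ_1\le2\Delta+\tfrac18\rho S\tau^2(1+64\,\mathbb EZ),$$
first for runs truncated after finitely many rounds. Since $g=\rho\tau/L$, the first inequality in (12) lets us absorb the last term when $\epsilon$ is small. The bound on the number of states follows as before.

The output satisfies (1) in its chart. Bi-Lipschitz continuity transfers (1), with constant factors, to all feasible points within distance $r$. Since $f$ is bounded, increasing $\lambda$ by a constant covers the remaining points. Rescaling $\epsilon$ proves the claim.

A polytope is the image of a full-dimensional simplex under an affine map $\Pi$, and the simplex satisfies the independence condition. Apply the result to $f\circ\Pi$, obtaining $x$. By Hoffman's bound [16], every $\theta'\in\Theta$ has a preimage $x'$ in the simplex with $\|x'-x\|\le C\|\theta'-\Pi x\|$, where $C$ depends only on $\Pi$ and the simplex. This transfers (1) to $\Pi x$. ∎

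### C. Proof of Theorem 10

Let $\gamma=16\sqrt\epsilon$, $\eta=\gamma/(32\bar\rho)$ and $b=\gamma\eta/2$. Let $H$ be the identity, and let
$$\mathcal W=\{(w,w_1,w_2):\ \|w\|\le w_1,\ w_2\ge0,\ w_1+w_2\le1\}.$$
Both are embedded in complex space through real parts. For a unit vector $u\in\mathbb R^{S-1}$, set
$$F=-\tfrac\gamma2h+(1-\gamma)(\langle w,x\rangle-w_1h)+w_2\big(\langle u,x\rangle-(1-\gamma)h-b\big).$$
Then $f$ is $\sqrt2$-Lipschitz, and
$$f(x,h)=-\tfrac\gamma2h+\max\big\{0,\ (1-\gamma)(\|x\|-h),\ \langle u,x\rangle-(1-\gamma)h-b\big\}.$$

Call a point, feasible or not, *blind* if $\langle u,x\rangle\le(1-\gamma)\|x\|$. At such a point the third term is strictly below the second. All maximizers then have $w_2=0$, and the oracle can answer independently of $u$.

A blind feasible point $\theta=(x,h)$ has $f(\theta)=-\gamma h/2$. If $h\ge\eta$, the point $\theta'=(1-\eta/h)\theta$ gains at least $\gamma\eta/2$, at distance at most $\sqrt2\eta$. If $h<\eta$, the point $\theta'=3\eta(u,1)$ gains at least $\gamma\eta$, at distance at most $4\sqrt2\eta$. In both cases,
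$$f(\theta')-f(\theta)-\tfrac{\bar\rho}2\|\theta'-\theta\|^2\ge\gamma\eta/4.$$
Every proximal point therefore satisfies $\sqrt2\|\hat\theta-\theta\|\ge\gamma\eta/4$. Hence $R_{\bar\rho}(\theta)>\gamma^2/256=\epsilon$.

Draw $u$ uniformly. A cap of angle $\varphi\le\pi/2$ on the unit sphere of $\mathbb R^n$ has measure at most $\frac12\sin^{n-1}\varphi$. So a fixed point fails to be blind with probability at most $\frac12(2\gamma)^{(S-2)/2}$.

Fix the method's random seed, and run it with the oracle restricted to $w_2=0$. Its queries and output are independent of $u$. If all of them are blind, the true run is identical and fails. The success probability is thus at most $\frac12(Q+1)(2\gamma)^{(S-2)/2}$, which proves the bound. ∎

### D. Proof of Proposition 11

Work in the affine hull of $\Theta$, and let $\Theta$ contain a ball with center $c$ and radius $r$. Since $f$ is both weakly convex and weakly concave, its gradient is Lipschitz in the interior and extends to $\Theta$. Put $t_k=2^{k-K}r$, with $K$ chosen below. Take steps of length at most $t_0$, and rebuild level $k$ every $2^k$ steps, with anchor
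$$y_k=\theta^{(k)}+\eta_k(c-\theta^{(k)}),\qquad\eta_k=(K-k+1)t_k/r\le1.$$
The points $y_k+t_ke_i$ are feasible because $\eta_kr\ge t_k$. So is
$$2y_k-y_{k+1}=\theta^{(k)}+\tfrac{t_{k+1}}r(c-\theta^{(k)})+(1-\eta_{k+1})(\theta^{(k)}-\theta^{(k+1)}),$$
because its last term has norm at most $t_k$. Hence (3) links consecutive levels through feasible probes.

The vector $(q_i(y_0,t_0))_i$ is within $\mathcal O((K+1)t_0)$ of $\nabla f(\theta)$. Choose the least $K$ for which this bound is at most $\epsilon/8$ and $\max\{\rho,\widetilde\rho\}\,t_0\le\epsilon/2$. Then $t_0$ has order $\epsilon$, up to a logarithm.

The second differences at level $k$ span distances $\widetilde{\mathcal O}(t_k)$. Samples of $A$ and $B_i$ are therefore $\widetilde{\mathcal O}(1)$ in absolute value, and at least $-\widetilde{\mathcal O}(t_k)$. By weak concavity, their means are at most $\widetilde{\mathcal O}(t_k)$. Apply Lemma 3 with an inactive cap, estimating the top slopes directly. At a cost of $\widetilde{\mathcal O}(t_k\epsilon^{-2})$ states per build, this gives an estimate $\hat g$ with $\|\hat g-\nabla f(\theta)\|\le\epsilon/4$ at every step, with probability $1-\beta$.

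Maximize $\langle\hat g,d\rangle$ over feasible steps with $\|d\|\le t_0$. If the value exceeds $\epsilon t_0$, take the step, which gains at least $\epsilon t_0/2$. Otherwise stop. There are $\mathcal O(1/(\epsilon t_0))$ steps, so each level costs $\widetilde{\mathcal O}(\epsilon^{-3})$ states in total.

At termination, convexity of $\Theta$ gives $\langle\nabla f(\theta),d\rangle\le2\epsilon\max\{t_0,\|d\|\}$ for all feasible $d$. For a proximal displacement $d$ at $\bar\rho=2\widetilde\rho$, weak concavity yields $\frac{\widetilde\rho}2\|d\|^2\le2\epsilon\max\{t_0,\|d\|\}$. Hence $R_{2\widetilde\rho}(\theta)\le\max\{2\widetilde\rho t_0,8\epsilon\}=8\epsilon$. ∎
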